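# Limit Law of the Least Exponent for a Saddle Point in Nonconvex Mixed-Discrete Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large p must be for the p-th power formulation of a smooth problem with continuous and discrete variables to have a global saddle point. The discrete variables range over arbitrary finite sets converging to a compact set, and the right-hand side carries a small random perturbation that dominates the discretization error. Under uniqueness and second-order conditions on the limit problem there is a dichotomy. If the continuous variables cannot move the active constraints independently, the least exponent tends to infinity in probability. Otherwise it converges in distribution, and above the least exponent of the limit problem the distribution function is a ratio of two determinants that does not depend on the finite sets. Neither convexity nor separability is assumed. For a class of equality constrained mixed-integer quadratic programs with Gaussian right-hand side, the same law governs the least penalty of the quadratic augmented Lagrangian, with an explicit error bound in every dimension.

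**Key words:** Nonconvex optimization, Mixed-integer programming, Saddle point, p-th power formulation, Augmented Lagrangian, Limit law

## 1. Introduction

Let $f,g_1,\dots,g_m$ be $C^2$ functions on $\mathbb R^n\times\mathbb R^d$, and let $X\subset\mathbb R^n$ be a compact set defined by finitely many $C^2$ inequalities $k_l(x)\le0$. Let $Z_1,Z_2,\dots$ be finite subsets of $\mathbb R^d$ whose Hausdorff distance $h_N$ from a compact set $Z_\infty$ tends to zero. For $N=1,2,\dots,\infty$ we study the problem $P_N(y)$:

$$\min\quad f(x,z)\tag{1a}$$
$$\text{s. t.}\quad g_j(x,z)\le y_j,\quad j=1,\dots,m,\tag{1b}$$
$$x\in X,\quad z\in Z_N.\tag{1c}$$

The functions $f$ and $g_j$ are taken to be positive on every $X\times Z_N$. The vector $z$ may consist of scaled integer variables with a wide range. It may also list $d$ normalized totals of a large combinatorial object, such as a cut or a schedule, since no structure is imposed on $Z_N$. We write $w(y)$ for the optimal value of the limit problem $P_\infty(y)$.

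For $p\ge1$, the p-th power formulation of Li (1995) has the Lagrangian

$$L_p(x,z,\mu)=[f(x,z)]^p+\sum_{j=1}^m\mu_j\{[g_j(x,z)]^p-y_j^p\}.\tag{2}$$

A *saddle point of exponent $p$* is a global saddle point of (2) on $(X\times Z_N)\times\mathbb R^m_+$. Let $p_N(y)\in[1,\infty]$ be the infimum of the exponents for which one exists. We call it the least exponent.

Li (1995) and Xu (1997) obtained local saddle points for large $p$. Li and Sun (2001) proved that these are global under second-order conditions, uniqueness of the solution and a condition on the inactive constraints. Related results for augmented Lagrangians run from Rockafellar (1974) to Dolgopolik (2025). These theorems concern one problem at a time. As $Z_N$ becomes finer, more and more local solutions of (1) come close to being optimal, and the theorems leave open whether $p_N$ even stays bounded.

For discrete problems, Li and Sun (2000) used large powers to make a dual search reach an optimal solution. Feizollahi, Ahmed and Sun (2017) showed that a norm penalty closes the duality gap of a mixed-integer linear program, whereas a quadratic penalty may never do so. Gu, Ahmed and Dey (2020) extended the norm result to convex quadratic objectives. For separable problems, Aubin and Ekeland (1976) bounded the gap of the ordinary Lagrangian. The closest probabilistic work is Hübner (2026), who gave a lower bound on the probability that this gap vanishes when the blocks are random and some are convex.

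This paper finds the limit distribution of $p_N$. Let $y_N$ be a small random perturbation of $b$, on a scale that dominates the discretization error. Suppose that the solution of $P_\infty(b)$ satisfies uniqueness and second-order conditions (Assumption 2.1), and that the $x$-gradients of its active constraints are linearly independent. We prove that, for $p>p_\infty(b)$,

$$\Pr\{p_N(y_N)\le p\}\longrightarrow\frac{\det\,(S_\infty+(p-1)R)}{\det\,(S+(p-1)R)},\tag{3}$$

and that the limit is zero for $p<p_\infty(b)$. Here $S_\infty$ is the Hessian of $w$, $S$ is the corresponding Hessian with $z$ frozen, and $R$ is an explicit matrix built from the multipliers.

Thus the least exponent stays bounded in probability however many discrete choices there are. Unless $S=S_\infty$, it does not converge to the least exponent of the limit problem, and its limit has infinite mean. The limit is the same for a lattice, a sample or the image of a combinatorial family. We also find the limit law of the dimension of the kink of the dual function at its maximizer, a version of (3) for lattices that involves no randomness, and a nonasymptotic version for quadratic programs.

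The proofs borrow three classical ideas. Contact sets are measured through the gradient map, as in Alexandrov's theory (see Gutiérrez, 2001). Determinants of gradients are null Lagrangians (see Ball, 1977). Faces of different dimensions are separated by a polynomial expansion, as in the local Steiner formula (see Colesanti and Hug, 2000).

## 2. Limit Law of the Least Exponent

Let $Y$ be the set of $y$ such that $g(x,z)<y$ for some $(x,z)\in X\times Z_\infty$. Fix $b\in Y$ and a solution $(x^*,z^*)$ of $P_\infty(b)$, and put $f^*=w(b)$. Let $J$ and $J_X$ index the constraints $g_j$ and $k_l$ that are active there. Define

$$T=\{v\in\mathbb R^n\mid \nabla k_l(x^*)^Tv=0,\ l\in J_X\},\qquad \Gamma:T\to\mathbb R^J,\quad \Gamma v=(\nabla_xg_j(x^*,z^*)^Tv)_{j\in J}.$$

ASSUMPTION 2.1

(a) The point $(x^*,z^*)$ is the only optimal solution of the problem obtained from $P_\infty(b)$ by deleting the constraints $j\notin J$.

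(b) The function $w$ has a second-order Taylor expansion at $b$, and $\lambda_j=-\partial w(b)/\partial y_j$ is positive for $j\in J$.

(c) The vectors $\nabla k_l(x^*)$, $l\in J_X$, are linearly independent, and there are $\nu_l>0$ such that
$$\ell=f+\sum_{j\in J}\lambda_jg_j+\sum_{l\in J_X}\nu_lk_l$$
satisfies $\nabla_x\ell(x^*,z^*)=0$. The restriction $K$ of the form $\nabla^2_{xx}\ell(x^*,z^*)$ to $T$ is positive definite on $\ker\Gamma$.

Part (a) is condition (25) of Li and Sun (2001). We do not require $\Gamma$ to be onto or $Z_\infty$ to be smooth. Proposition 2.1 below shows in what sense the assumption is generic.

By (a), compactness and the continuity of $w$ at $b$, the solutions of the problem without the constraints $j\notin J$ tend to $(x^*,z^*)$ as $y\to b$. They therefore satisfy the deleted constraints. So near $b$ the function $w$ is also the value of the reduced problem, and depends only on $(y_j)_{j\in J}$. Let $S_\infty$ be its Hessian at $b$ in these variables. With $\lambda=(\lambda_j)_{j\in J}$, set

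$$R=\operatorname{diag}(\lambda_j/b_j)+\lambda\lambda^T/f^*,\qquad K_p=K+(p-1)\Gamma^TR\Gamma,\tag{4}$$

$$A_p=\Gamma K_p^{-1}\Gamma^T,\qquad \Theta_p=A_p\,(S_\infty+(p-1)R).\tag{5}$$

We take $A_p=0$ if $T=\{0\}$, and an empty determinant equals 1.

When the dual problem $\max_{\mu\ge0}\min_{X\times Z_N}L_p$ has a unique solution $\mu$, let $D_N$ be the affine dimension of the set of vectors $(g_j^p)_{j\in J}$ at the minimizers of $L_p(\cdot,\cdot,\mu)$. Otherwise put $D_N=0$. The proof will show that the latter case has probability tending to zero in part (ii) below.

THEOREM 2.1 *Let $b\in Y$ and $y_N=b+r_N\xi$, where $0<r_N\to0$ and the random vector $\xi$ has a density. Let $\pi_N(p)$ be the probability that $P_N(y_N)$ has a saddle point of exponent $p$.*

(i) *If $p<p_\infty(b)$, then $\pi_N(p)\to0$.*

(ii) *Let Assumption 2.1 hold. Suppose that $h_N=o(r_N^2)$, or that $z^*$ is interior to $Z_\infty$ and $h_N=o(r_N)$. Then $p_\infty(b)<\infty$. For every $p>p_\infty(b)$, both $K_p$ and $S_\infty+(p-1)R$ are positive definite, and*

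$$\pi_N(p)\to\det\Theta_p,\qquad \mathbb E\,s^{D_N}\to\det\,(sI+(1-s)\Theta_p),\quad 0\le s\le1.\tag{6}$$

We prepare the proof with two lemmas. For a finite convex function $\gamma$ on $\mathbb R^m$, write $U=\gamma^*$ for its conjugate. Let $\zeta(u)$ maximize $u^T\zeta-\gamma(\zeta)$, and put $D(u)=\dim\partial\gamma(\zeta(u))$. The maximizer is unique for almost every $u$ for which it exists.

Suppose that on an open ball $\mathcal B$ the function $\gamma$ is the maximum of finitely many $C^2$ functions $\gamma_k$, called branches. For almost every $u\in\partial\gamma(\mathcal B)$,

$$u\text{ is the gradient of an active branch at }\zeta(u)\iff D(u)=0.\tag{7}$$

Indeed, $\partial\gamma$ is the convex hull of the active gradients, which gives one direction. For the other, the set where $\gamma$ is not differentiable is null, and each $C^1$ map $\nabla\gamma_k$ sends it to a null set.

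Below, $\|\cdot\|_*$ is the sum of the singular values, and $0^0=1$.

LEMMA 2.1 *Suppose that $I\preceq\nabla^2\gamma_k\preceq(1+\epsilon)I$ on $\mathcal B$ for all $k$. Let $\Omega\subset\partial\gamma(\mathcal B)$ be open, and let $q$ be a quadratic function with Hessian $0\preceq\Theta\preceq I$. Then, for $0\le s\le1$ and nonnegative $\omega\in C_c^2(\Omega)$,*

$$\left|\int\omega\,\big[s^{D}-\det(sI+(1-s)\Theta)\big]\,du\right|\le m\epsilon\int\omega\,du+\int|U-q|\,\|\nabla^2\omega\|_*\,du.\tag{8}$$

*Proof.* The function $\gamma$ is strongly convex on $\mathcal B$ with modulus 1. Hence $\zeta=\nabla U$ is single valued and 1-Lipschitz on $\Omega$, and $0\preceq\nabla^2U\preceq I$ almost everywhere.

Partition $\Omega$ into finitely many sets according to which branches are active at $\zeta(u)$. Almost every $u$ is a density point of its own set and a point where $\zeta$ has a symmetric derivative $\nabla^2U(u)$. Fix such a point. Let $V$ be the span of the differences of the active gradients, so that $\dim V=D(u)$, and let $P$ be the orthogonal projection onto $V^\perp$.

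If $k$ and $l$ are active, then $(\gamma_k-\gamma_l)\circ\zeta$ vanishes on a set of density one at $u$. Its derivative at $u$ is therefore zero. This shows that $V\subset\ker\nabla^2U(u)$.

For $u'$ near $u$, every branch active at $\zeta(u')$ is active at $\zeta(u)$, and $u'$ is a convex combination of the gradients of these branches at $\zeta(u')$. Each of them satisfies $P\nabla\gamma_k(\zeta(u))=Pu$. Consequently
$$|P(u'-u)|\le(1+\epsilon)|\zeta(u')-\zeta(u)|.$$
Thus $\nabla^2U(u)$ has exactly $D(u)$ zero eigenvalues, and the others lie in $[(1+\epsilon)^{-1},1]$. It follows that

$$\big|s^{D}-\det(sI+(1-s)\nabla^2U)\big|\le m\epsilon\quad\text{a.e. in }\Omega.\tag{9}$$

It remains to compare the two determinants. For this purpose we may assume, by mollification and dominated convergence, that $U$ is smooth. For $0\le t\le1$ let
$$M_t=sI+(1-s)\big[(1-t)\Theta+t\nabla^2U\big].$$
This is a Hessian with eigenvalues in $[0,1]$. Its cofactor matrix is therefore symmetric, has operator norm at most 1, and has divergence-free rows (Piola's identity). Two integrations by parts give
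$$\frac d{dt}\int\omega\det M_t=(1-s)\int\omega\operatorname{tr}\big(\operatorname{cof}M_t\,\nabla^2(U-q)\big)=(1-s)\int(U-q)\operatorname{tr}\big(\operatorname{cof}M_t\,\nabla^2\omega\big).$$
Integration over $t$, together with (9), proves (8). ∎

LEMMA 2.2 *Let $A\succeq0$ and $H\succ0$, and let finite convex functions $\gamma_N$ converge pointwise to $\frac12\zeta^TH\zeta$. Suppose that on each ball, for large $N$, $\gamma_N$ is the maximum of finitely many $C^2$ branches whose Hessians tend to $A$, uniformly over the ball and the branches. Then $A\preceq H$, and the associated functions $D_N$ satisfy*

$$\int\omega\,s^{D_N}\,du\to\det(sI+(1-s)AH^{-1})\int\omega\,du\tag{10}$$

*for $0\le s\le1$ and every integrable $\omega$ with bounded support.*

*Proof.* For any $\epsilon>0$, the function $\gamma_N-\frac12\zeta^T(A-\epsilon I)\zeta$ is eventually convex on the unit ball. Hence $A\preceq H$.

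By convexity, $\gamma_N$ converges locally uniformly. Therefore all maximizers $\zeta_N(u)$ tend to $H^{-1}u$, and $\gamma_N^*(u)\to\frac12u^TH^{-1}u$, locally uniformly in $u$.

Let $\mathrm{MA}[\gamma](E)=|\partial\gamma(E)|$ be the Monge–Ampère measure, which is the image of Lebesgue measure under $u\mapsto\zeta(u)$. Since $0\le s^{D_N}\le1$, it suffices to test (10) on a dense class of weights. By the convergence of $\zeta_N$, (10) is then equivalent to

$$\int\varphi\,s^{\dim\partial\gamma_N}\,d\,\mathrm{MA}[\gamma_N]\to\det(sH+(1-s)A)\int\varphi\,d\zeta\quad\text{for all }\varphi\in C_c(\mathbb R^m).\tag{11}$$

Suppose first that $A\succ0$. A linear change of variables makes $A=I$. Multiplying $\gamma_N$ by constants tending to 1 does not affect (11), and puts the branch Hessians on a given large ball between $I$ and $(1+\epsilon_N)I$, where $\epsilon_N\to0$. Lemma 2.1 with $q=\frac12u^TH^{-1}u$ now gives the result.

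For general $A$ and $a>0$, apply this case to $\gamma_N+\frac a2|\zeta|^2$. The matrices become $A+aI$ and $H+aI$, while the dimensions of the subdifferentials do not change. The measure $\mathrm{MA}[\gamma+\frac a2|\zeta|^2]$ is a polynomial of degree at most $m$ in $a\ge0$. This is clear for smooth $\gamma$. It follows in general because Monge–Ampère measures converge weakly under locally uniform convergence of convex functions (Gutiérrez, 2001, Chapter 1).

Both sides of (11) have thus become polynomials in $a$ of degree at most $m$. Convergence at $m+1$ positive values of $a$ implies convergence at $a=0$. ∎

We shall also use the sensitivity theorem (Fiacco, 1983, Chapter 3). It concerns a Karush–Kuhn–Tucker point of a parametric $C^2$ program that satisfies linear independence, strict complementarity and second-order sufficiency. Such a point continues uniquely to a $C^1$ family of local minimizers, whose value is a $C^2$ function of the parameter.

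*Proof of Theorem 2.1.* Put $\psi_p(t)=(t^p-1)/p$. A feasible point of $P_N(y)$ with value $\bar f$ belongs to a saddle point of exponent $p$ exactly when

$$\bar f\,\psi_p(f/\bar f)+\sum_j\mu_j\,y_j\,\psi_p(g_j/y_j)\ge0\quad\text{on }X\times Z_N\tag{12}$$

for some $\mu\ge0$ vanishing on its inactive constraints. For positive $t\ne1$, $\psi_p(t)=\int_1^t\tau^{p-1}d\tau$ is strictly increasing in $p$. So a saddle point persists when the exponent is increased.

To prove (i), fix $\xi$ and suppose that saddle points of exponent $p$ exist along a subsequence. Evaluate the saddle inequality at points of $X\times Z_N$ tending to a point where $g<b$. This shows that the multipliers are bounded. By Hausdorff convergence, any cluster point of the saddle points is a saddle point for $P_\infty(b)$, contrary to $p<p_\infty(b)$. Dominated convergence gives (i).

We prove (ii) in four steps. If $J$ is empty, then by (a) the minimizers of $f$ on $X\times Z_N$ are eventually strictly feasible, and the claims are immediate. Otherwise put
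$$F=f^*\psi_p(f/f^*),\qquad G=\big(b_j\psi_p(g_j/b_j)\big)_{j\in J},\qquad\Lambda_p=F+\lambda^TG.$$

*Step 1: the limit problem.* In the coordinates $u_j=b_j\psi_p(y_j/b_j)$, $j\in J$, define $W_p(u)=f^*\psi_p(w(y)/f^*)$. Since $y_j=b_j+u_j-(p-1)u_j^2/(2b_j)+o(u_j^2)$, we have

$$W_p(u)=-\lambda^Tu+\tfrac12u^T(S_\infty+(p-1)R)u+o(|u|^2).\tag{13}$$

For small $u$, $W_p(u)$ is the minimum of $F$ subject to $G\le u$ on $X\times Z_\infty$.

If $P_\infty(b)$ has a saddle point of exponent $q$, then (12) gives $W_q(u)+\mu^Tu\ge0$ near zero. Hence $\mu=\lambda$ and $S_\infty+(q-1)R\succeq0$. Such a saddle point therefore exists exactly when $\Lambda_q\ge0$ on $X\times Z_\infty$.

Finiteness of $p_\infty(b)$ now follows as in Li and Sun (2001). Since $R\succ0$, (13) gives $\Lambda_q\ge0$ on a neighborhood of $(x^*,z^*)$ in $X\times Z_\infty$ for some $q$. The same neighborhood works for all larger exponents. Outside it, (a) and compactness give $\max\{f/f^*,\max_{j\in J}g_j/b_j\}\ge1+c$ with $c>0$. There $\Lambda_p\to\infty$ uniformly.

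*Step 2: freezing $z$.* Fix $p>q>p_\infty(b)$. Then $S_\infty+(p-1)R\succ0$. We have $\Lambda_p>\Lambda_q\ge0$ unless $f=f^*$ and $g_j=b_j$ for all $j\in J$. By (a), $(x^*,z^*)$ is thus the only minimizer of $\Lambda_p$ on $X\times Z_\infty$.

On $T$ we have $\nabla_xf^Tv=-\lambda^T\Gamma v$. So the $x$-Hessian of $\Lambda_p+\sum\nu_lk_l$, restricted to $T$, is $K_p$. The second-order necessary condition gives $K_q\succeq0$. Since $K_p=K_q+(p-q)\Gamma^TR\Gamma$, part (c) gives $K_p\succ0$.

By the sensitivity theorem and compactness of $X$, the function
$$e(\mu,z)=\min_{x\in X}\{F(x,z)+\mu^TG(x,z)\}$$
is $C^2$ near $(\lambda,z^*)$, and the minimizing $x$ is unique there. The gradient $\nabla_\mu e$ is the value of $G$ at that minimizer. Differentiating the optimality conditions gives $\partial x/\partial\mu=-K_p^{-1}\Gamma^T$ at $(\lambda,z^*)$, and so

$$\nabla^2_{\mu\mu}e(\lambda,z^*)=-A_p.\tag{14}$$

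*Step 3: rescaling the dual function.* Let $\Phi_N(\mu)=\min_{z\in Z_N}e(\mu,z)$. As $\mu\to\lambda$ and $N\to\infty$ (with $N=\infty$ allowed), all minimizing pairs $(x,z)$ tend to $(x^*,z^*)$. For $\mu$ near $\lambda$, $\Phi_\infty(\mu)$ is therefore the minimum of $W_p(u)+\mu^Tu$ over a small neighborhood of zero. By (13),

$$\Phi_\infty(\lambda-\zeta)=-\tfrac12\zeta^TH\zeta+o(|\zeta|^2),\qquad H=(S_\infty+(p-1)R)^{-1}.\tag{15}$$

Lipschitz continuity in $z$ gives $|\Phi_N-\Phi_\infty|=O(h_N)$ uniformly near $\lambda$. If $z^*$ is interior to $Z_\infty$, the minimizers for $\Phi_N$ eventually lie in $Z_\infty$, and those for $\Phi_\infty$ satisfy $\nabla_ze=0$. In that case $0\le\Phi_N-\Phi_\infty=O(h_N^2)$. Under either hypothesis of (ii), the convex functions

$$\gamma_N(\zeta)=-r_N^{-2}\,\Phi_N(\lambda-r_N\zeta)\tag{16}$$

converge to $\frac12\zeta^TH\zeta$.

On a fixed ball, take as branches the functions $-r_N^{-2}e(\lambda-r_N\zeta,z)$ for those $z\in Z_N$ that are active somewhere in the ball. These $z$ tend uniformly to $z^*$. By (14), the branch Hessians tend uniformly to $A_p$. Lemma 2.2 applies in $\mathbb R^J$, with $AH^{-1}=\Theta_p$.

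*Step 4: return to the saddle point.* Let $u=r_N^{-1}(b_j\psi_p(y_{N,j}/b_j))_{j\in J}$. The map $(\xi_j)_{j\in J}\mapsto u$ tends to the identity in $C^1$ on bounded sets. So the law of $u$ approaches that of $(\xi_j)_{j\in J}$ in total variation. At the cost of an arbitrarily small probability, we restrict $\xi$ to a bounded set.

For multipliers supported on $J$ and normalized as above, the dual objective at $\mu=\lambda-r_N\zeta$ is
$$\Phi_N(\mu)-r_N\mu^Tu=r_N^2\,[u^T\zeta-\gamma_N(\zeta)]-r_N\lambda^Tu.$$
For large $N$ its maximizer $\lambda-r_N\zeta_N(u)$ is positive and almost surely unique. The corresponding Lagrangian minimizers are near $(x^*,z^*)$, so they satisfy the constraints $j\notin J$ strictly. The full dual objective therefore has a supergradient there that vanishes on $J$ and is negative off $J$. Hence this multiplier, extended by zeros, is the only solution of the full dual problem.

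The active branch gradients are the values of $G/r_N$ at the Lagrangian minimizers, so the two meanings of $D_N$ agree. A saddle point exists exactly when one of these minimizers has $G=r_Nu$. By (7), this is almost surely equivalent to $D_N=0$. Now (10) proves the second limit in (6), and its case $s=0$ proves the first. ∎

REMARK 2.1 Since $0\preceq A_p\preceq H$, the eigenvalues $\theta_j$ of $\Theta_p$ lie in $[0,1]$. By (6), $D_N$ converges in law to a sum of independent Bernoulli variables with means $1-\theta_j$. The proof also shows that, outside an event of vanishing probability, the existence of a saddle point makes *every* Lagrangian minimizer at the dual solution an optimal solution of (1).

When $\Gamma$ is onto, define $S$ by $u^TSu=\min\{v^TKv\mid v\in T,\ \Gamma v=u\}$. This is the Hessian of the perturbation function with $z$ frozen at $z^*$.

COROLLARY 2.1 *Assume the hypotheses of Theorem 2.1(ii). If $\Gamma$ is not onto, then $p_N(y_N)\to\infty$ in probability. If $\Gamma$ is onto, then (3) holds for $p>p_\infty(b)$, and $p_N(y_N)$ converges in distribution to*

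$$\max\Big\{p_\infty(b),\ \max_{j}\Big(1-\beta_j+\frac{\beta_j-\alpha_j}{V_j}\Big)\Big\}.\tag{17}$$

*Here $\alpha_j\le\beta_j$ are the increasingly ordered eigenvalues of $R^{-1}S_\infty$ and $R^{-1}S$, and the $V_j$ are independent and uniform on $(0,1)$.*

*Proof.* For $p'>p$ we have $\pi_N(p)\le\Pr\{p_N\le p\}\le\pi_N(p')$. If $\Gamma$ is not onto, then $\det A_p=0$ for all $p>p_\infty(b)$, which proves the first claim.

If $\Gamma$ is onto, then $u^TA_p^{-1}u=\min\{v^TK_pv\mid\Gamma v=u\}$, so $A_p^{-1}=S+(p-1)R$. This gives (3), and $A_p\preceq H$ gives $S_\infty\preceq S$. The right side of (3) equals $\prod_j(p-1+\alpha_j)/(p-1+\beta_j)$, which is the distribution function of (17) for $p>p_\infty(b)$. Theorem 2.1(i) covers smaller $p$. ∎

If the distribution of the right-hand side is fixed, no rate of convergence of $Z_N$ is needed. Put $\theta(p,b)=\det\Theta_p$ for $p>p_\infty(b)$, and $\theta(p,b)=0$ for $p<p_\infty(b)$.

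COROLLARY 2.2 *Let $y$ have a density on $Y$. Suppose that almost surely either $p_\infty(y)=\infty$ or Assumption 2.1 holds at $y$. If $\Pr\{p_\infty(y)=p\}=0$, then the probability that $P_N(y)$ has a saddle point of exponent $p$ tends to $\mathbb E\,\theta(p,y)$.*

*Proof.* Let $\chi_N$ be the indicator of the right-hand sides that admit such a saddle point. Let $\chi$ be its weak-star limit in $L^\infty$ along a subsequence. Take a Lebesgue point $b$ of $\chi$ at which the stated alternative holds and $p_\infty(b)\ne p$.

Along the subsequence, let $r_N\to0$ so slowly that $h_N=o(r_N^2)$ and the mean of $\chi_N-\chi$ over the ball of radius $r_N$ about $b$ tends to zero. Theorem 2.1, with $\xi$ uniform on the unit ball, gives $\chi(b)=\theta(p,b)$. Thus all subsequential limits agree almost everywhere on the set where the density is positive. ∎

PROPOSITION 2.1 *Let $Y_0\subset Y$ be open. Suppose that for every $b\in Y_0$ the $x$-gradients of the active $g_j$ and $k_l$ are linearly independent at each feasible point of $P_\infty(b)$. Replace $f$ by $f_\tau=f+\tau^T\Xi$, where $\Xi=(x,z,g,k)$. Then for almost every small $\tau$ and almost every $b\in Y_0$, either $p_\infty(b)=\infty$ or Assumption 2.1 holds with $\Gamma$ onto.*

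*Proof.* We use Alexandrov's theorem that a concave function has a second-order expansion almost everywhere.

Fix $b$ and keep any subset of the constraints (1b). The optimal value $\kappa(\tau)$ is concave. For almost every $\tau$ it therefore satisfies $\kappa(\tau+\eta)\ge\kappa(\tau)+\eta^T\Xi^*-C|\eta|^2$ for small $\eta$, where $\Xi^*=\nabla\kappa(\tau)$. At any feasible point, $\kappa(\tau+\eta)\le f_\tau+\eta^T\Xi$. Taking $\eta$ to be a small negative multiple of $\Xi-\Xi^*$ gives
$$f_\tau\ge\kappa(\tau)+c|\Xi-\Xi^*|^2,\qquad c>0.$$
So each of these finitely many problems has a unique solution with quadratic growth. By linear independence, the solution of $P_\infty(b)$ has unique multipliers, and the Hessian condition in (c) holds for them. If $p_\infty(b)<\infty$, then (12) shows that this solution stays optimal when the inactive constraints are deleted, and (a) follows.

Next vary only the coefficient $t$ of one constraint function in $f_\tau$. Suppose that this constraint is active at some solution for $t$. For $t'<t$, every solution then has the constraint active and is also a solution for $t$. Its multiplier is hence at least $t-t'$. Strict complementarity of this constraint can therefore fail for at most one $t$. By Fubini's theorem, all the properties obtained so far hold for almost every $(\tau,b)$.

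At such a pair, the sensitivity theorem gives a $C^2$ local value function $v(y,z)$ for the problem with $z$ frozen. By uniqueness and compactness, $w$ is near $b$ the minimum of $v(\cdot,z)$ over the $z\in Z_\infty$ near $z^*$. It is thus locally the sum of a concave function and a quadratic. Hence it has a second-order expansion at almost every such $b$. There $-\nabla w(b)=-\nabla_yv(b,z^*)$ is the multiplier vector, so (b) and (c) hold. ∎

For a lattice, the same law appears with all data fixed.

THEOREM 2.2 *Let Assumption 2.1 hold with $\Gamma$ onto, and let $Z_N$ coincide with $N^{-1}\mathbb Z^d$ in a fixed neighborhood of $z^*$. Suppose that the full Hessian of $\ell$ at $(x^*,z^*)$ is positive definite on the vectors of $T\times\mathbb R^d$ orthogonal to $\nabla g_j(x^*,z^*)$, $j\in J$. Suppose also that $1,z_1^*,\dots,z_d^*$ are linearly independent over $\mathbb Q$. Then, for $p>p_\infty(b)$, the set of $N$ for which $P_N(b)$ has a saddle point of exponent $p$ has natural density equal to the right side of (3).*

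*Proof.* Here $z^*$ is interior to $Z_\infty$, and $e$ and its gradient vanish at $(\lambda,z^*)$. The argument for $K_p$ shows that the Hessian of $\Lambda_p+\sum\nu_lk_l$ is positive definite on $T\times\mathbb R^d$. So is its Schur complement $M=\nabla^2_{zz}e(\lambda,z^*)$. Completing the square and using (14) and (15), we find a matrix $E$ with $H=A_p+E^TME$ such that

$$-N^2e(\lambda-\zeta/N,\ z^*+t/N)\to\tfrac12\zeta^TH\zeta-\tfrac12(t-E\zeta)^TM(t-E\zeta)\tag{18}$$

in $C^2$ on bounded sets.

Take $r_N=1/N$ in (16). The branches are indexed by $t\in\mathbb Z^d-Nz^*$. As in Step 4, a saddle point exists exactly when some branch is active at a zero of its gradient. Only bounded $\zeta$ and $t$ matter, because $\Phi_N-\Phi_\infty=O(N^{-2})$, $H\succ0$ and $M\succ0$.

On the right of (18), the gradient of branch $t$ vanishes at $\zeta=-A_p^{-1}E^TMt$. Among the branches $t+\mathbb Z^d$, it is active there exactly when $t$ lies in the polytope
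$$\Pi=(I+EA_p^{-1}E^TM)^{-1}\mathcal V.$$
Here $\mathcal V$ is the closed Voronoi cell of $\mathbb Z^d$ for the norm defined by $M$. Since $|\mathcal V|=1$, Sylvester's determinant identity gives $|\Pi|=\det A_p/\det H$.

If $t$ is interior to $\Pi$, it is the only active branch at the unique minimizer of the maximum of the branches. The interior of $\Pi$ therefore maps injectively into the torus $\mathbb R^d/\mathbb Z^d$.

Consider a subsequence along which $-Nz^*$ converges in the torus. If the limit lies in the image of the interior of $\Pi$, then (18) and $A_p\succ0$ give a saddle point for large $N$. If it lies outside the image of $\Pi$, passage to the limit excludes one. The boundary of $\Pi$ is null, and $-Nz^*$ is uniformly distributed in the torus by Weyl's theorem (see Kuipers and Niederreiter, 1974). The density is therefore $|\Pi|$. ∎

Since Lemma 2.1 is explicit, it also gives a result for a single problem of any size. Consider

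$$\min\{f(x,z)\mid Bx+Cz=y,\ x\in\mathbb R^n,\ z\in\mathbb Z^d\}.\tag{19}$$

Assume that $B$ has rank $m$, and that $f$ is a possibly indefinite quadratic whose Hessian is positive definite on the null space of $(B\ \ C)$. The minimum over $x$ is then a quadratic function
$$v(y,z)=w(y)+\tfrac12(z-z(y))^TM(z-z(y)),$$
where $M\succ0$, $z(y)$ is affine and $w$ is the value of the continuous relaxation. Put $S=\nabla^2_{yy}v$ and $S_\infty=\nabla^2w$, so that $S_\infty\preceq S$.

THEOREM 2.3 *In (19), let $y$ be Gaussian with any mean and covariance $\sigma^2I$. Let $\pi(\rho)$ be the probability that*
$$f+\mu^T(Bx+Cz-y)+\tfrac\rho2|Bx+Cz-y|^2$$
*has a saddle point on $(\mathbb R^n\times\mathbb Z^d)\times\mathbb R^m$. For every $\rho\ge0$ with $S_\infty+\rho I\succ0$,*

$$\left|\pi(\rho)-\frac{\det(S_\infty+\rho I)}{\det(S+\rho I)}\right|\le\frac{\operatorname{tr}M}{8\sigma^2}\,\operatorname{tr}\big[(S+\rho I)^{-1}\big].\tag{20}$$

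*Proof.* Let $\gamma_z$ be the conjugate of $v(\cdot,z)+\frac\rho2|\cdot|^2$, and let $\gamma=\max_{z\in\mathbb Z^d}\gamma_z$. Each branch has Hessian $(S+\rho I)^{-1}$. Only finitely many branches are active on a bounded set, because $v(y,z)+\frac\rho2|y|^2$ is strongly convex in $(y,z)$.

With $\zeta=\rho y-\mu$, a saddle point exists exactly when $y$ is the gradient of an active branch at some $\zeta$. By (7), $\pi(\rho)=\Pr\{D(y)=0\}$.

Rounding the coordinates of $z(y)$ independently and without bias shows that
$$0\le\min_{z\in\mathbb Z^d}v(y,z)-w(y)\le\delta:=\operatorname{tr}M/8.$$
Now $U=\gamma^*$ is the convex envelope of $\min_zv(\cdot,z)+\frac\rho2|\cdot|^2$. Hence $|U-q|\le\delta/2$ for the convex quadratic $q=w+\frac\rho2|\cdot|^2+\delta/2$.

Change variables to $u=(S+\rho I)^{1/2}y$. The branches now have Hessian $I$. The Hessian $\Theta$ of $q$ satisfies $0\prec\Theta\preceq I$, and its determinant is the ratio in (20). The density $\omega$ of $u$ is Gaussian with covariance $\Sigma=\sigma^2(S+\rho I)$ and some mean $\bar u$. From
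$$\nabla^2\omega=\omega\,\big[\Sigma^{-1}(u-\bar u)(u-\bar u)^T\Sigma^{-1}-\Sigma^{-1}\big]$$
we get $\int\|\nabla^2\omega\|_*\le2\operatorname{tr}\Sigma^{-1}$. Apply (8) with $s=\epsilon=0$ to smooth cutoffs of $\omega$ and pass to the limit. ∎

REMARK 2.2 In (20) the number of constraints may grow. Suppose that $m\to\infty$, that $\|S\|$ and $\|S_\infty\|$ stay bounded, that $\Delta=\operatorname{tr}(S-S_\infty)\ge cm$ for a fixed $c>0$, and that $\operatorname{tr}M/\sigma^2\to0$. At $\rho=t\Delta$ with $t>0$, the right side of (20) tends to zero, and the logarithm of the ratio is $-1/t+O(1/m)$. The least penalty divided by $\Delta$ thus converges to the Fréchet law with distribution function $e^{-1/t}$.

## 3. Illustrative Example

EXAMPLE 3.1 Take the indefinite quadratic problem

$$\min\quad 2-xz\tag{21a}$$
$$\text{s. t.}\quad x+z\le y,\tag{21b}$$
$$x\in[1/2,\,5/4],\quad z\in Z_N,\tag{21c}$$

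where the $Z_N$ are any finite subsets of $Z_\infty=[1/2,5/4]$ with $h_N\to0$. At $b=2$ the limit problem has the unique solution $(1,1)$, and $w(y)=2-y^2/4$ nearby. Assumption 2.1 holds with
$$f^*=\lambda=\Gamma=1,\qquad S=0,\qquad S_\infty=-\tfrac12,\qquad R=\tfrac32.$$

By (12), the limit problem has a saddle point of exponent $p$ exactly when

$$(2-t^2)^p+2t^p\ge3,\qquad 1/2\le t\le5/4.\tag{22}$$

At $t=1/2$ this requires $p\ge p_0$, where $p_0\approx1.472$ is the positive root of $(7/4)^p+2^{1-p}=3$.

For $p=p_0$, the derivative of the left side of (22) has the sign of $(p-2)\log t-(p-1)\log(2-t^2)$. This function is convex and vanishes at $t=1$ with slope $3p-4>0$. The minimum in (22) is therefore attained at $t=1/2$ or $t=1$, and $p_\infty(2)=p_0$.

Let $y_N=2+r_N\xi$, where $\xi$ has a density, $r_N\to0$ and $h_N=o(r_N)$. Theorem 2.1 gives
$$\pi_N(p)\to\frac{3p-4}{3p-3},\qquad p>p_0.$$
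The least exponent converges in law to $\max\{p_0,\,1+1/(3V)\}$, with $V$ uniform on $(0,1)$. The limit equals the continuous threshold $p_0$ with probability about $0.29$. Squaring closes the gap of the continuous problem, but succeeds for the discrete one with limiting probability only $2/3$. A limiting success probability of $0.99$ requires $p\ge103/3$.

## 4. Final Remarks

The reason for the universality in (3) is that the dual function has two curvatures. Between its kinks it has the curvature $A_p$ of the problem with $z$ frozen. On a larger scale it has the curvature $H$ of the limit problem. The arrangement of $Z_N$ decides where the kinks lie, but Lemma 2.2 shows that these two matrices fix their total weight in each dimension. When $\Gamma$ is onto, the limiting probability of failure is $\operatorname{tr}[R^{-1}(S-S_\infty)]/p+O(p^{-2})$ as $p\to\infty$.

Uniqueness in Assumption 2.1(a) cannot be dropped, as the next example shows.

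EXAMPLE 4.1 Keep $X$ as in Example 3.1, and let
$$f=2-\tfrac14(x+z_1)^2+\tfrac14z_2(x-z_1)^2+z_3,\qquad g=x+z_1.$$
Let $Z_N$ consist of the points with $z_1\in[1/2,5/4]\cap N^{-1}\mathbb Z$ and $z_2\in\{1,2\}$, where $z_3=0$ if $z_2$ has the parity of $N$, and $z_3=1/N$ otherwise. The limit problem has the same $w$ and $p_\infty(2)$ as before. It now has two solutions at $b=2$, with $S=0$ for $z_2=1$ and $S=1/2$ for $z_2=2$.

Take $r_N=N^{-1/3}$ and $p>p_0$. Rounding $z_1$ costs only $O(N^{-2})$, so points with $z_3=1/N$ do not minimize the Lagrangian for multipliers near $\lambda$ when $N$ is large. Theorem 2.1 applies to the remaining points, separately for odd and even $N$. The probability $\pi_N(p)$ tends to $(3p-4)/(3p-3)$ along odd $N$ and to $(3p-4)/(3p-2)$ along even $N$. Hence the least exponent has no limit law.

Our results for the p-th power formulation keep $n$, $d$ and $m$ fixed. Growing dimensions are covered only for the quadratic problem (19). All the results concern the existence of a saddle point, and they do not bound the work needed to minimize the Lagrangian.
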